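# Instance-Wise Bounds for Discretization Discovery in Continuous Time Service Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic discretization discovery solves the continuous time service network design problem through a sequence of integer programs on partially time-expanded networks. The method is known to terminate, but the known bounds allow it to generate every time point. We give an algorithm whose effort is governed by the smallest discretization that would have sufficed. For integer time data, let $M$ be the number of points in the full discretization, and let $L$ bound the number of dispatches in a solution. Let $\kappa\ge1$ be the fewest points that must be added to the initial network for every optimal solution of the relaxation to be implementable. Without knowing $\kappa$, the algorithm finds an optimal solution by solving at most $17\kappa\log_2(4M/\kappa)$ integer programs, each with fewer than $4L\kappa$ added points.

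There are instances on which these bounds are polynomial while, starting from the standard initial network, the original refinement rule needs exponentially many iterations. On other such instances, every rule that repairs all conflicts in a solution needs exponentially many points. Our iteration bound is optimal up to a constant factor among deterministic algorithms that keep $O(\kappa)$ added points and see costs only through arbitrary optimal solutions of the relaxations. Unless the polynomial hierarchy collapses, no deterministic algorithm with an NP oracle and running time polynomial in the input size and $\kappa$ can replace the factor $4L$ by $L^{1-\varepsilon}$.

*Key words:* service network design, dynamic discretization discovery, hitting sets, iteration complexity

## 1. Introduction

A freight carrier saves money when shipments share a trailer, and shipments can share only if they are at the same terminal at the same time. The Continuous Time Service Network Design Problem (CTSNDP) asks for routes, consolidations and dispatch times of least total cost. Its natural model has a copy of each terminal for each possible time, which makes it very large when time is measured finely.

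Boland et al. (2017) introduced the method now called *dynamic discretization discovery* (DDD). It solves a relaxation built on a few time points, tests whether the solution can be carried out with the true travel times, and adds points if it cannot. Their main theorem says that this process ends with an optimal solution. Their bound on the number of iterations is the number of timed arcs in the fully time-expanded network (Theorem 4 and Observation 1 of the preprint version). That bound is exponential in the encoding length of the time data, and it is the same whether the instance needs two time points or all of them.

This leaves a natural question open: **if a small discretization suffices for an instance, can we solve the instance with few iterations, all of them on small discretizations?** We prove that we can. With $M$, $L$ and $\kappa$ as in the abstract, and for integer time data, our results are as follows.

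1. A DDD algorithm solves CTSNDP with $O(\kappa\log(4M/\kappa))$ integer programs, each with fewer than $4L\kappa$ added points. The corresponding guarantee holds simultaneously for every intermediate lower bound (Theorem 1). A bisection step gives the same order of iterations to any DDD algorithm that uses our relaxation and never removes points (Theorem 2).
2. Two established kinds of refinement have no such guarantee when started from the standard initial network. Rules that add arrival times, including the original rule, can take $2^{n-1}$ iterations when $\kappa\le3n$ and $\log M=O(n)$ (Theorem 3). Rules that repair all conflicts can need $H-5$ points when $\kappa\le2$, where $H$ is the horizon, even if the repair is as small as possible (Theorem 4).
3. The iteration bound is tight for deterministic cost-blind algorithms that keep $O(\kappa)$ added points (Theorem 5). The size bound is tight up to a factor $O(L^{\varepsilon})$ for efficient deterministic algorithms with an NP oracle, unless the polynomial hierarchy collapses (Theorem 6).

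We bound the number and size of the integer programs. Solving each of them remains NP-hard, and we report no experiments.

Section 2 discusses earlier work, and Section 3 defines the problem, its relaxation and the parameter $\kappa$. Section 4 contains the algorithms and Section 5 the lower bounds. Section 6 concludes.

## 2. Literature review

Work on DDD for CTSNDP has improved both the relaxation and the refinement step. Hewitt (2019) adds valid inequalities and a two-phase scheme. Marshall et al. (2021) interpret time points as intervals and refine so that the current routes and consolidations cannot recur. Van Dyk and Koenemann (2023) and Helber (2026) allow arcs leaving the same terminal to have different time points. Shu et al. (2025) describe the conflicts in a solution as *too-long paths* and eliminate them. Our description of the relaxation is taken from this literature and follows Helber et al. (2026) most closely.

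The closest work concerns optimal refinement. Wüllner and Helber (2026) ask for a smallest discretization that repairs all conflicts observed so far, and they prove that this problem is NP-hard. Helber et al. (2026) give exact methods for it. They also discuss the removal of time points, which can cause cycling if done naively. These papers optimize a single refinement step. We know of no earlier bound on a whole run of DDD in terms of the smallest sufficient discretization.

Our tools come from the study of hitting sets. We show that finding a sufficient discretization is an implicit hitting set problem in the sense of Moreno-Centeno and Karp (2013), in which each set is a union of at most $L$ intervals. The weight-doubling method that we then apply, including its potential argument, is due to Clarkson (1995) and Brönnimann and Goodrich (1995). Riedler et al. (2020) experiment with splitting time intervals in a scheduling problem, and logarithmic bounds for hitting intervals online appear in Even and Smorodinsky (2014). Theorem 6 reduces from a problem of Umans (1999). Pairing such hardness results with oracle algorithms drawn from learning theory follows Umans (2006).

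## 3. Problem description

Let $\mathcal D=(\mathcal N,\mathcal A)$ be a directed network of terminals. Arc $a$ has a positive integer travel time $tt_a$, a capacity $u_a$, a fixed cost $f_a$ per trailer and a unit flow cost $c_a$. Commodity $k\in\mathcal K$ has an origin $o_k$, a destination $d_k\ne o_k$, a quantity $q_k$, and nonnegative integer release and due times $e_k$ and $l_k$. Costs, capacities and quantities are positive rationals, and waiting is free.

Let $H=\max_k l_k$, and let $\operatorname{dist}$ denote shortest travel time. We assume $e_k+\operatorname{dist}(o_k,d_k)\le l_k$ for all $k$. For $a=(i,j)$, put
$$e(a,k)=e_k+\operatorname{dist}(o_k,i),\qquad l(a,k)=l_k-\operatorname{dist}(j,d_k)-tt_a .$$

A *plan* gives each commodity $k$ a simple $o_k$–$d_k$ path of travel time at most $l_k-e_k$. It also partitions the commodities on each arc into groups, called *dispatches*. Dispatch $v$ has arc $a_v$, commodity set $\mathcal K_v$ and total quantity $q(v)$. The cost of the plan is
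$$\sum_v\bigl(f_{a_v}\lceil q(v)/u_{a_v}\rceil+c_{a_v}q(v)\bigr).$$

Write $v\to w$ if some commodity uses $w$ immediately after $v$. The plan is *implementable* if there are times $t_v$ with
$$e(a_v,k)\le t_v\le l(a_v,k)\quad(k\in\mathcal K_v),\qquad t_v+tt_{a_v}\le t_w\quad(v\to w).\tag{1}$$
These are difference constraints, so they can be tested and solved in polynomial time. CTSNDP asks for an implementable plan of minimum cost $z^*$. Restricting to simple paths loses nothing, since a cycle can be replaced by waiting. A plan in which every dispatch carries a single commodity is always implementable.

Let $\lambda$ be the largest number of arcs on a path if $\mathcal D$ is acyclic, and $|\mathcal N|-1$ otherwise. Every plan has at most
$$L=\lambda|\mathcal K|$$
dispatches.

To treat node-based and arc-based DDD together, fix a partition $\mathcal S$ of $\mathcal A$ into *sites*, where the arcs of a site have a common tail. With *terminal sites*, all arcs leaving a terminal form one site. With *arc sites*, every arc is its own site. The full discretization is
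$$U=\mathcal S\times\{0,\dots,H\},\qquad M=|U|.$$
The input includes an initial set $\mathcal T^0\subseteq U$ containing time $0$ at every site. The *standard* initial set, that of Boland et al. (2017), has in addition the time $e_k$ at sites leaving $o_k$ and the time $l_k$ at sites leaving $d_k$.

A *discretization* is a set $\mathcal T$ with $\mathcal T^0\subseteq\mathcal T\subseteq U$. Its *size* is the number $|\mathcal T\setminus\mathcal T^0|$ of added points. For a dispatch $v$, let $\mathcal T_v$ be the set of times in $\mathcal T$ at the site of $a_v$, and let $\rho_v(x)=\max\{t\in\mathcal T_v:t\le x\}$.

**Definition 1.** A *relaxed solution* on $\mathcal T$ is a plan together with times $\theta_v\in\mathcal T_v$ such that
$$\rho_v(e(a_v,k))\le\theta_v\le l(a_v,k)\qquad(k\in\mathcal K_v),\tag{2}$$
$$\rho_w(\theta_v+tt_{a_v})\le\theta_w\qquad(v\to w).\tag{3}$$
The plan is then *representable* on $\mathcal T$. We write $\mathrm{SND}(\mathcal T)$ for the problem of finding a cheapest relaxed solution and $z(\mathcal T)$ for its value.

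For terminal sites and the standard initial set, this is the integer program of Boland et al. (2017), including their path-length inequality, with two further valid restrictions. Paths must be simple, and flow variables that violate (2) are fixed to zero. For arc sites it is the relaxation of Helber et al. (2026) with the path-length inequality added.

**Observation 1.** *Suppose each commodity is given its own feasible departure times along its path in a plan. If, for each dispatch $v$, the departure times of the commodities in $\mathcal K_v$ have the same image under $\rho_v$, then the plan is representable.*

Indeed, the common images satisfy (2) and (3), because $\rho_v$ is nondecreasing and $\rho_v(x)\le x$. Implementable plans are therefore representable on every discretization, and $z(\mathcal T)\le z^*$. On $U$, conditions (2) and (3) become (1), so $z(U)=z^*$.

**Definition 2.** A discretization is *sufficient* if every optimal relaxed solution on it has an implementable plan. Let $\kappa$ be the least integer $g\ge1$ such that some sufficient discretization has size at most $g$. For $z\le z^*$, let $\kappa(z)$ be the least integer $g\ge1$ such that some discretization of size at most $g$ has $z(\mathcal T)\ge z$.

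Thus the sufficient discretizations are those on which DDD stops whichever optimum the solver returns. They satisfy $z(\mathcal T)=z^*$, and $U$ is one of them, so $\kappa(z)\le\kappa\le M$. Our bounds use the function
$$\Phi(g)=g\log_2(4M/g),$$
which is increasing on $[1,M]$ and satisfies $2g\le\Phi(g)\le2M$ there.

## 4. Algorithms for solving CTSNDP

Existing refinement rules use a relaxed solution to decide how to exclude that solution. We use it to learn where every good discretization must have a point.

For a relaxed solution on $\mathcal T$, let $\theta_v^+$ be the element of $\mathcal T_v$ that follows $\theta_v$, or $H+1$ if there is none. The *gap* $G_v\subseteq U$ consists of the times strictly between $\theta_v$ and $\theta_v^+$ at the site of $a_v$. Let $G=\bigcup_vG_v$. This is a union of at most $L$ intervals, and it is disjoint from $\mathcal T$.

**Lemma 1.** *The plan of a relaxed solution on $\mathcal T$ is representable on every discretization $\mathcal T'$ that is disjoint from $G$.*

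*Proof.* Let $\rho'_v$ denote rounding down in $\mathcal T'$, and put $\theta'_v=\rho'_v(\theta_v)\le\theta_v$. We claim that, for $0\le x\le H$,
$$\rho_v(x)\le\theta_v\quad\Longrightarrow\quad\rho'_v(x)\le\theta'_v.\tag{4}$$
The hypothesis gives $x<\theta_v^+$, so $\rho'_v(x)<\theta_v^+$. Since $\mathcal T'$ misses $G_v$, it follows that $\rho'_v(x)\le\theta_v$, and hence that $\rho'_v(x)\le\theta'_v$.

Taking $x=e(a_v,k)$ in (4) gives the lower bound in (2) for $\theta'$. The upper bound holds because $\theta'_v\le\theta_v$. If $v\to w$, apply (4) at $w$ with $x=\theta_v+tt_{a_v}$, which is at most $H$ by (2). This gives
$$\rho'_w(\theta'_v+tt_{a_v})\le\rho'_w(\theta_v+tt_{a_v})\le\theta'_w,$$
which is (3). Q.E.D.

The case $\mathcal T'\subseteq\mathcal T$ is the familiar fact that adding points cannot lower $z(\mathcal T)$. The lemma also applies when the two discretizations are unrelated, and this gives the following.

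**Lemma 2.** *Consider an optimal relaxed solution on $\mathcal T$ and a discretization $\mathcal T^*$. Then $G$ meets $\mathcal T^*\setminus\mathcal T^0$ in each of these cases:*

*(a) the plan is not implementable and $\mathcal T^*$ is sufficient;*

*(b) $z(\mathcal T)<z(\mathcal T^*)$.*

*Proof.* Suppose not. As $G$ misses $\mathcal T^0$, it then misses $\mathcal T^*$, and the plan is representable on $\mathcal T^*$ by Lemma 1. This contradicts (b) at once. In case (a), the plan costs $z(\mathcal T)\le z^*=z(\mathcal T^*)$. It is therefore optimal on $\mathcal T^*$ and so implementable, again a contradiction. Q.E.D.

Conversely, a discretization that is not sufficient misses the set $G$ of one of its own non-implementable optimal solutions. The sufficient discretizations are therefore exactly those that hit all the sets $G$ arising in case (a).

### 4.1. Refining by reweighting

We keep a positive weight $\omega(p)$ for each $p\in U$ and place time points at equal steps of weight. Order $U$ by site and then by time. For an integer $g\ge1$, put $\delta=\omega(U)/(2Lg)$. The discretization $\mathcal T(\omega,g)$ consists of $\mathcal T^0$ and, for each $r=1,\dots,2Lg$, the first element of $U$ at which the cumulative weight reaches $r\delta$.

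**Lemma 3.** *The discretization $\mathcal T(\omega,g)$ has size at most $2Lg$, and every gap of a relaxed solution on it has weight less than $\delta$. Consequently $\omega(G)<\omega(U)/(2g)$.*

*Proof.* The size bound is immediate. A gap is a run of consecutive unselected elements. Along this run the cumulative weight covers a half-open subinterval of $(0,\omega(U)]$ that contains no multiple of $\delta$, so the subinterval is shorter than $\delta$. There are at most $L$ gaps. Q.E.D.

**Algorithm 1** REWEIGHT-CTSNDP

```
for g = 1, 2, 4, ... do                                   (phase g)
    set ω(p) = 1 for all p in U
    repeat 4g⌈log₂(M/g)⌉ + 1 times
        find any optimal solution of SND(T(ω,g))
        if its plan is implementable then return the plan
        double ω(p) for every p in G
```

An *iteration* is one solution of a relaxation. Successive discretizations need not be nested, so the algorithm removes points as well as adding them.

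**Theorem 1.** *The following hold for every instance, partition into sites and initial set, and for every choice among optimal relaxed solutions.*

*(a) REWEIGHT-CTSNDP returns an optimal solution within $17\,\kappa\log_2(4M/\kappa)$ iterations. Every discretization it uses has size less than $4L\kappa$.*

*(b) For every $z\le z^*$, it obtains a lower bound of at least $z$ within $17\,\Phi(\kappa(z))$ iterations. Up to and including that iteration, every discretization has size less than $4L\kappa(z)$.*

*(c) Apart from solving the relaxations, it runs in time polynomial in the input size and $\kappa$.*

*Proof.* A returned plan is implementable and costs $z(\mathcal T)\le z^*$, so it is optimal.

If $2Lg\ge M$, then $\delta\le1$ in the first iteration of phase $g$. All gaps are then empty by Lemma 3. By Lemma 1 the plan is representable on $U$, and the algorithm stops. Hence every phase that is reached has $g\le M$.

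We prove (a) and (b) together.

- For (a), put $\beta=\kappa$ and take a sufficient $\mathcal T^*$ of size at most $\beta$. Call an iteration a *failure* if the algorithm does not stop in it.
- For (b), put $\beta=\kappa(z)$ and take $\mathcal T^*$ of size at most $\beta$ with $z(\mathcal T^*)\ge z$. Call an iteration a *failure* if its value is below $z$.

In both cases the algorithm continues after a failure, and by Lemma 2 it doubles the weight of some point of $\mathcal T^*\setminus\mathcal T^0$.

Consider a phase with $g\ge\beta$ whose first $t$ iterations are failures. Choose $X\subseteq U$ with $|X|=g$ and $X\supseteq\mathcal T^*\setminus\mathcal T^0$. After these iterations, the product of the weights in $X$ is at least $2^t$. The arithmetic–geometric mean inequality and Lemma 3 give
$$g\,2^{t/g}\le\omega(X)\le\omega(U)\le M\Bigl(1+\frac1{2g}\Bigr)^t\le M\,2^{3t/(4g)},$$
where the last step uses $\tfrac12\log_2e<\tfrac34$. Thus $t\le4g\log_2(M/g)$, which is less than the length of the phase.

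The first iteration that is not a failure therefore lies in a phase $\hat g<2\beta$. All sizes up to that iteration are at most $2L\hat g<4L\beta$. There are at most $\hat g$ phases, so the number of iterations is at most
$$\hat g+\sum_{i\ge0}\frac{4\hat g}{2^i}\Bigl(\log_2\frac M{\hat g}+i+1\Bigr)=\hat g+8\Phi(\hat g)\le\frac{17}2\Phi(\hat g).$$
Finally, $\Phi(\hat g)\le2\Phi(\beta)$. This follows from monotonicity if $\hat g\le\beta$, and directly from the definition if $\beta<\hat g<2\beta$. This proves (a) and (b).

For (c), note that $U$ need not be listed. After $t$ iterations of a phase, $\omega$ is constant on each of at most $2Lt+1$ runs of consecutive elements, and its values are at most $2^t$. Updating $\omega$ and constructing $\mathcal T(\omega,g)$ require only arithmetic on these runs. Both $t$ and $g$ are polynomial in $\kappa$ and $\log M$. Q.E.D.

Since $\Phi(\kappa)\le2M\le2|\mathcal A|(H+1)$, the iteration bound is never worse in order than that of Boland et al. (2017). For fixed $\kappa$, its dependence on the horizon is logarithmic instead of linear.

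### 4.2. Refining by bisection

One may prefer to keep an existing refinement rule and never remove points. A single extra step then secures the iteration bound.

**Algorithm 2** BISECT-CTSNDP

```
set T = T⁰
loop
    find any optimal solution of SND(T)
    if its plan is implementable then return the plan
    add to T a median of every nonempty gap G_v
    optionally, add any other points to T
```

**Theorem 2.** *BISECT-CTSNDP returns an optimal solution within $\Phi(\kappa)+1$ iterations. For every $z\le z^*$, at most $\Phi(\kappa(z))$ iterations have value below $z$. If no optional points are added, the final size is at most $L\Phi(\kappa)$.*

*Proof.* Define $\beta$, $\mathcal T^*$ and failures as in the preceding proof. For each failure, use Lemma 2 to choose a gap containing a point of $\mathcal T^*\setminus\mathcal T^0$. Assign it level $j$ if its cardinality lies in $[2^j,2^{j+1})$.

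A later gap that meets this one lies inside it and on one side of its median, and so has fewer than $2^j$ elements. The chosen gaps of level $j$ are therefore pairwise disjoint, and there are at most $\min\{\beta,M/2^j\}$ of them.

Write $J=\lceil\log_2(M/\beta)\rceil=\log_2(M/\beta)+\eta$ with $0\le\eta<1$. The number of failures is at most
$$\beta J+2M/2^J=\beta\bigl(\log_2(M/\beta)+\eta+2^{1-\eta}\bigr)\le\Phi(\beta),$$
because the convex function $\eta+2^{1-\eta}$ equals $2$ at both $0$ and $1$. Each iteration adds at most $L$ medians, which gives the size bound. Q.E.D.

## 5. A worst-case study

After fixing conventions (Section 5.1), we show that earlier kinds of refinement do not satisfy Theorem 1 (Section 5.2). We then examine the tightness of its two bounds (Sections 5.3 and 5.4).

### 5.1. Instances

Throughout this section $\mathcal T^0$ is standard, all release times are $0$, all quantities are $1$, and all capacities are $|\mathcal K|$. Each dispatch thus needs one trailer. An arc that only one commodity can use has *price* $p$ if $f_a=c_a=p/2$. The partition into sites is arbitrary unless stated otherwise.

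### 5.2. The impact of the refinement rule

Call a rule *forward* if it never removes points and obtains each new point as follows. Start at a terminal $i$, either at a time already present there or at an earliest arrival time $e_k+\operatorname{dist}(o_k,i)$. Follow zero or more arcs used by the current plan, with true travel times and no waiting. Add the resulting time at the terminal reached.

The arc-lengthening rule of Boland et al. (2017) is forward. So is any rule that inserts true arrival times along too-long paths of the current solution.

**Theorem 3.** *For each $n\ge2$ there is a two-commodity instance with $3n+1$ arcs, $H=2^n+2n$ and $\kappa\le3n$ on which DDD with any forward rule has at least $2^{n-1}$ iterations of value below $z^*$. This also holds with the original relaxation of Boland et al. (2017). Algorithms 1 and 2 take $O(n^2)$ iterations on this instance.*

*Proof.* The terminals are $b_0,\dots,b_n$, $m_1,\dots,m_n$ and $d$. Stage $r$ has a direct arc $(b_{r-1},b_r)$ of time $2$ and price $2+2^{n-r}$. It also has a detour $b_{r-1}\to m_r\to b_r$, whose arcs have times $1+2^{n-r}$ and $1$ and price $1$ each. The arc $(b_n,d)$ has time $1$, flow cost $1$ and fixed cost $2^n$. Put $h=2^{n-1}$. Commodity 1 goes from $b_0$ to $d$ and is due at $2n+2^n$. Commodity 2 goes from $b_n$ to $d$ and is due at $2n+h$.

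The paths of commodity 1 correspond to the integers $x\in\{0,\dots,2^n-1\}$, whose binary digits select the detours. Path $x$ reaches $b_n$ at time $2n+x$. Let $\pi_x$ be the plan that uses path $x$ and consolidates on $(b_n,d)$. It costs $C-x$ for a constant $C$, and it is implementable exactly when $x<h$. Every other plan costs more than $C$. Hence $z^*=C-h+1$.

To bound $\kappa$, add the time $\alpha_i=1+h+\operatorname{dist}(m_1,i)$ at every site whose tail $i$ is not $b_0$. This adds at most $3n$ points. If $x\ge h$, then path $x$ passes through $m_1$, and (3) forces by induction a departure no earlier than $\alpha_i$ from each terminal $i$ on the path from $m_1$ to $b_n$. But $\alpha_{b_n}=2n+h$ is too late for commodity 2. This discretization is therefore sufficient. As $\log M=O(n)$, the last assertion of the theorem follows.

For the lower bound, let $x^{(r)}$ be $x$ with its $n-r$ lowest binary digits set to zero, and define
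$$\tau_{b_r}(x)=2r+x^{(r)},\qquad\tau_{m_r}(x)=\tau_{b_{r-1}}(x)+1+2^{n-r}.$$
These functions are nondecreasing in $x$, and on path $x$ they are the true arrival times. Say that *$I(x)$ holds* if no terminal $i\notin\{b_0,m_1,d\}$ has a time point strictly between $\tau_i(h-1)$ and $\tau_i(x)$. Then $I(x)$ implies $I(x-1)$, and $I(2^n-1)$ holds initially.

Suppose that $I(x)$ holds and the current plan is $\pi_x$ with $x\ge h$. We show that a forward refinement preserves $I(x)$. The only times that can ever occur at $b_0$, $m_1$ and $b_1$ lie in $\{0\}$, $\{0,h+1\}$ and $\{0,1,2,h+2\}$, respectively. None is in the forbidden interval $(2,h+2)$ at $b_1$. At later terminals, earliest arrival times are at most $\tau_i(h-1)$.

Now take an arc $(i,j)$ of path $x$ in one of the stages $2,\dots,n$, and a time $t$ at $i$ outside the forbidden interval.

- If $t\ge\tau_i(x)$, then $t+tt_{ij}\ge\tau_j(x)$.
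- If $t\le\tau_i(h-1)$, then $t+tt_{ij}\le\tau_j(h-1)$, because path $h-1$ takes every detour after the first stage.

So $I(x)$ is preserved.

By Observation 1, $\pi_y$ is representable whenever $b_n$ has no point in $[2n+h,\,2n+y]$. The first iteration therefore returns $\pi_{2^n-1}$, and $I(x)$ makes $\pi_{x-1}$ representable. Since values never decrease, an iteration that returns $\pi_x$ with $x\ge h$ is followed by one that returns $\pi_x$ or $\pi_{x-1}$. All $h$ plans $\pi_{2^n-1},\dots,\pi_h$ are thus returned, and each costs less than $z^*$.

The lower bound used only three properties of the relaxation. Its solutions are plans, it admits every representable plan, and its value does not decrease when points are added. On this acyclic network the original relaxation has all three, the last by rounding dispatch times down. Q.E.D.

Recent methods choose the new points more carefully, but they aim to repair every conflict. Call a rule *exhaustive* if, after it sees a plan $\pi$, its next discretization represents no non-implementable plan obtained from $\pi$ by splitting dispatches.

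A rule that eliminates all too-long paths of $\pi$, in the sense of Helber et al. (2026, Definition 3.8), is exhaustive. Indeed, a non-implementable plan contains a too-long path (their Theorem 3.7), and splitting dispatches creates no new paths in the dispatch-node graph. In particular, optimal refinement is exhaustive.

**Theorem 4.** *For each $H\ge6$ there is an instance with four terminals, three commodities, horizon $H$ and $\kappa\le2$ on which every exhaustive rule produces a discretization of size at least $H-5$. Algorithm 1 takes $O(\log H)$ iterations on this instance, each of size less than $72$.*

*Proof.* Take the ring $1\to2\to3\to4\to1$, with $f_a=2$ and $c_a=1$ on each arc, and a chord $(3,2)$ of price $4$. All travel times are $1$. Commodity $k_1$ goes from $1$ to $4$ and commodity $k_2$ from $3$ to $2$, both due at $H$. Commodity $k_3$ goes from $4$ to $1$ and is due at $3$.

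Only $k_2$ has a choice of path. Sending it along the chord gives an implementable plan of cost $16$. Let $\pi$ send it around the ring, sharing $(3,4)$ and $(1,2)$ with $k_1$ and sharing $(4,1)$ with $k_3$. Then $\pi$ costs $15$, and all remaining plans cost at least $17$.

Add time $2$ at the site of $(3,4)$ and time $3$ at the site of $(4,1)$. In $\pi$, condition (2) for $k_1$ forces a time of at least $2$ on $(3,4)$. Condition (3) then forces a time of at least $3$ on $(4,1)$, which is too late for $k_3$. Hence $\pi$ is not implementable, $z^*=16$ and $\kappa\le2$. As $L=9$, the assertion about Algorithm 1 follows.

On $\mathcal T^0$, the plan $\pi$ is representable with all times $0$, so the first iteration returns it. Let $\pi'$ result from separating $k_2$ and $k_3$ in $\pi$. The four dispatches of $\pi'$ that carry $k_1$ or $k_2$ form a cycle under $\to$, so $\pi'$ is not implementable. An exhaustive rule must make it unrepresentable.

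Suppose that, for some integer $t\in[2,H-3]$, a discretization has the time $t+1$ at no site. Put $\theta_v=\rho_v(t)$ for these four dispatches, and give the dispatch of $k_3$ time $0$. Condition (2) holds, because $t$ lies in all the windows of $k_1$ and $k_2$ along their paths. Condition (3) holds, because
$$\rho_w(\theta_v+1)\le\rho_w(t+1)=\rho_w(t).$$
So $\pi'$ is representable.

The next discretization must therefore contain each of the times $3,\dots,H-2$. Of these, only $3$ occurs in $\mathcal T^0$. Q.E.D.

**Observation 2.** Delete the chord and $k_3$ from this instance. The cyclic plan is then the unique cheapest plan, and the same argument gives $\kappa(z^*)\ge H-4$, while $M=4(H+1)$. Some instances thus need a constant fraction of all time points, so the dependence on $\kappa$ in the size bound cannot be replaced by a polynomial in the input size.

### 5.3. The number of iterations

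An algorithm is *cost-blind* if it reads all data except $c$ and $f$, and learns about costs only by submitting discretizations. For each one it receives an optimal relaxed solution and its value. It may submit any discretization and use unlimited computation. Algorithm 1 is cost-blind.

**Theorem 5.** *For all positive integers $\gamma,g,r$ there is a family of two-commodity instances with terminal sites, $L=10$ and $g\le\kappa\le2g$, with the following property. Let a deterministic cost-blind algorithm use only discretizations of size at most $\gamma\kappa$ on this family. Then, on some member and for some choice among optimal relaxed solutions, it needs at least*
$$\frac{gr}2\ \ge\ \frac{\Phi(\kappa)}{24\log_2(4\gamma+1)}$$
*iterations to obtain the lower bound $z^*$.*

Algorithm 1 meets the size condition with $\gamma=40$. Its iteration bound is therefore optimal in this model up to a constant factor.

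*Proof.* Put $s=4\gamma$ and $h=2(s+1)^r-1$. The network is the union, over $1\le j\le g$ and $1\le x,y\le h$, of the paths
$$o_1\to m_{jx}\to p_j\to p'_j\to d_1,\qquad o_2\to p_j\to p'_j\to m'_{jy}\to d_2 .$$
Arc $(m_{jx},p_j)$ has time $2x$, arc $(m'_{jy},d_2)$ has time $2(h-y)+1$, and all other times are $1$. The due times are $l_1=2h+3$ and $l_2=2h+2$. On the displayed paths, commodity 1 reaches $p_j$ at time $2x+1$, and commodity 2 must leave $p_j$ by time $2y-1$. The longest path in the network has five arcs, so $L=10$.

The members of the family are indexed by $\sigma\in\{1,\dots,h\}^g$. Each arc $(p_j,p'_j)$ has $f_a=c_a=1$. Arc $(o_1,m_{jx})$ has price $3$ if $x<\sigma_j$, and arc $(m'_{jy},d_2)$ has price $3$ if $y>\sigma_j$. All other prices are $1$.

Let $\pi(j,x,y)$ be the plan that uses the displayed paths and consolidates on $(p_j,p'_j)$. The cheapest plans cost $9$. They are the plans $\pi(j,x,y)$ with $y\le\sigma_j\le x$, and none of them is implementable. The plans of cost $10$ have no consolidation, so they are implementable and $z^*=10$. By Observation 1, for $y\le x$,
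$$\pi(j,x,y)\text{ is representable if }p_j\text{ has no point in }[2y,\,2x+1].\tag{5}$$

Taking $x=y=\sigma_j$ in (5) shows that $\kappa\ge g$. Now add time $2\sigma_j$ at $p_j$ and time $2\sigma_j+1$ at $p'_j$, for every $j$. In a plan of cost $9$, condition (3) then forces commodity 2 to leave $p'_j$ no earlier than $2\sigma_j+1$, whereas (2) requires a time of at most $2y\le2\sigma_j$. Hence $\kappa\le2g$.

An adversary maintains an interval $I_j$ of possible values of $\sigma_j$, initially $\{1,\dots,h\}$, and uses one index $j$ in each answer. Suppose that fewer than $gr/2$ answers have been given. Then fewer than $g/2$ indices have been used $r$ times. The submitted discretization has size at most $2\gamma g$, so fewer than $g/2$ of the terminals $p_j$ have more than $s$ added points. Choose an index $j$ of neither kind.

Delete from $I_j$ every $x$ for which $2x$ or $2x+1$ is a point at $p_j$. At most $s$ values are deleted, so some remaining run $I'$ of consecutive values satisfies
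$$|I'|+1\ge\frac{|I_j|+1}{s+1}.$$
The right side is at least $2$, because $j$ has been used fewer than $r$ times. The adversary sets $I_j=I'$ and returns $\pi(j,\max I',\min I')$ with value $9$, which is possible by (5).

All answers so far are correct for every $\sigma\in\prod_jI_j$. On some member of the family, at least $gr/2$ iterations therefore have value $9<z^*$.

Finally, $M\le g(2h+4)^2$, so $4M/\kappa\le144(s+1)^{2r}\le(s+1)^{6r}$. This gives $\Phi(\kappa)\le12gr\log_2(s+1)$. Q.E.D.

### 5.4. The size of the discretizations

NP-hardness of refinement does not limit an algorithm that already solves integer programs. To show that the factor $L$ is needed, we use the second level of the polynomial hierarchy.

An instance of SUCCINCT SET COVER consists of 3-DNF formulas $\varphi_1,\dots,\varphi_m$ whose disjunction is a tautology. A *cover* is an index set $I$ for which $\bigvee_{i\in I}\varphi_i$ is a tautology. We use the following result of Umans (1999), as strengthened by Ta-Shma et al. (2007): *for every $\varepsilon>0$, approximating the minimum size of a cover within a factor $N^{1-\varepsilon}$ is $\Sigma_2^p$-hard, where $N$ is the size of the instance.*

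**Theorem 6.** *Let $0<\varepsilon<1$. Suppose a deterministic algorithm with an NP oracle runs in time polynomial in the input size and $\kappa$, and always outputs a discretization with $z(\mathcal T)=z^*$ and size at most $L^{1-\varepsilon}\kappa$. Then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. This holds even for instances with $H=3$ and unit travel times.*

A relaxation can be solved with polynomially many NP queries. Algorithm 1 is therefore an algorithm of this kind with $4L$ in place of $L^{1-\varepsilon}$.

*Proof.* Suppose the formulas have $n$ variables and $Q$ terms in total. Create pairwise vertex-disjoint *central* arcs: an arc $a_\ell$ for each of the $2n$ literals $\ell$, an arc $b_i$ for each formula, and one *escape* arc. All travel times are $1$. There are three types of commodity.

- A *variable commodity* for each variable $\xi$ has the options $a_\xi$ and $a_{\neg\xi}$.
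- A *term commodity* for each term of each $\varphi_i$ has as options the arc $b_i$, the escape arc, and the arcs $a_{\neg\ell}$ for the literals $\ell$ of the term.
- A *guard* for each $i$ goes from the tail of $b_i$ to its head and is due at time $1$.

Each variable or term commodity is due at time $3$ and has its own origin and destination. Arcs of price $1$ join its origin to the tails of its options, and the heads of its options to its destination. The flow cost is $2$ on each $b_i$ and $1$ on the other central arcs. The fixed cost is $Q+1$ on the escape arc and $Q+2$ on the other central arcs. The network is acyclic, and $L=3(n+m+Q)=O(N)$.

Guards must start along their central arcs at time $0$, and all other commodities at time $1$. A plan is thus implementable exactly when no term commodity shares a dispatch with a guard.

Let $I(\mathcal T)$ be the set of indices $i$ for which the site $\{b_i\}$ has the time $1$. None of these points is in $\mathcal T^0$. By (2) and Observation 1, a plan is representable exactly when no term commodity shares a dispatch with a guard $i\in I(\mathcal T)$.

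Every plan has at least $n+m$ dispatches on the arcs $a_\ell$ and $b_i$. For a constant $C$, its cost is
$$C+(Q+2)\nu_1+(Q+1)\nu_2+\nu_3 .$$
Here $\nu_1$ counts the dispatches on those arcs beyond $n+m$, $\nu_2$ counts the escape dispatches, and $\nu_3\le Q$ counts the term commodities on arcs $b_i$.

Sending all term commodities in one escape dispatch costs $C+Q+1$. Every plan of exactly this cost has $\nu_3=0$ and is implementable. The plans of lower cost are those with $\nu_1=\nu_2=0$, and we call them *cheap*. A cheap plan uses exactly one literal arc for each variable, and making these literals true defines an assignment. The commodity of any term that is true under this assignment must share the dispatch of its guard.

If $I(\mathcal T)$ is a cover, then the assignment of each cheap plan satisfies a term of some $\varphi_i$ with $i\in I(\mathcal T)$. No cheap plan is then representable. It follows that $z(\mathcal T)=z^*=C+Q+1$ and that $\mathcal T$ is sufficient. This case applies in particular to $\mathcal T=U$.

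If $I(\mathcal T)$ is not a cover, choose an assignment that falsifies every $\varphi_i$ with $i\in I(\mathcal T)$. Route the variable commodities through the arcs of true literals. Let each false term join one of these dispatches, and let each true term join its guard. This plan is cheap and representable, so $z(\mathcal T)<z^*$.

Hence $\kappa$ is the minimum size of a cover, and every discretization with $z(\mathcal T)=z^*$ yields a cover no larger than its size. Since $\kappa\le m$, the supposed algorithm runs in polynomial time with an NP oracle. It approximates the minimum cover within $O(N^{1-\varepsilon})$, which is below $N^{1-\varepsilon/2}$ for large $N$. The cited result gives $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. Q.E.D.

## 6. Conclusions and future work

CTSNDP can be solved with $O(\kappa\log(4M/\kappa))$ relaxations of size $O(L\kappa)$. The first bound is tight in the cost-blind model of Theorem 5, and the second is nearly tight under the assumptions of Theorem 6.

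The upper bounds use only that the relaxation is valid, is exact on the full discretization, and satisfies Lemma 1 with at most $L$ gaps. It would be useful to identify other time-indexed models with these properties. We also do not know which network structures allow the factor $L$ to be reduced. Finally, Theorem 2 allows bisection to be combined with existing rules for adding points, and experiments are needed to see whether this reduces running times in practice.
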